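# Identifiability of Volume Minimization with the Smoothed Log-Determinant: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the regularizer $\log\det(B^TB+\tau I)$, on which robust volume minimization (VolMin) and many later factorization algorithms are built. The identifiability theory of VolMin concerns $\tau=0$, while these algorithms run with $\tau>0$. We determine how large $\tau$ may be. Even when the data contain every vertex of the true simplex, identifiability can be lost. For such data it is guaranteed for all basis matrices with singular values at least $\sigma$ if and only if $\tau\le(2+2\sqrt2)\sigma^2$, at every rank $K$. The same exact threshold holds for heavily mixed data, down to a purity level of about $\sqrt{2/K}$. Below that level we find the threshold up to a factor that tends to one as $K$ grows, uniformly in the purity level. The analysis rests on a singular value inequality for stochastic matrices. It also gives an identifiability guarantee for the sum-of-squared-distances regularizer.

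## 1 Introduction

Volume minimization (VolMin) factors a data matrix by searching for the smallest simplex that contains its columns. It originated in hyperspectral unmixing and related areas [1], and its main attraction is identifiability. Fu *et al.* [2] and Lin *et al.* [3] proved that the smallest simplex is the true one when the coefficient vectors are well spread, whatever the full-rank basis matrix. Barbarino *et al.* [4] recently extended this guarantee to bounded noise.

These results concern the exact volume, which is often not what is minimized in practice. In their robust VolMin (RVolMin) algorithm, Fu *et al.* [5] replaced $\det(B^TB)$ by $\log\det(B^TB+\tau I)$. The offset $\tau>0$ keeps the cost bounded below, and the logarithm gives a convenient majorizer. This regularizer has become standard [6]–[8], with offsets ranging from $10^{-8}$ in [5] to $0.1$ and $1$ in [8]. The framework of [5] also accommodates the sum of squared distances between the vertices, introduced by Berman *et al.* [9].

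Neither regularizer is a function of the volume. The proofs in [2]–[4] cancel the basis matrix using the multiplicativity of the determinant, and that step is unavailable once $\tau>0$. It is therefore natural to ask: *for which $\tau$ does the regularizer of RVolMin still identify the true factors?* We are not aware of an earlier treatment of this question. The closest work in spirit is that of Dorrell *et al.* [10], whose scattering condition also depends on the basis matrix. It concerns a different criterion, a norm-regularized autoencoder without a simplex constraint, and relies on a convex reformulation.

**Contributions.** We show that the worst case is governed by one number $\beta\in[0,1)$, computed from $\tau$ and the extreme singular values of the basis. With pure pixels, the exact threshold is $\beta=1/\sqrt2$ in every dimension. With purity level $\gamma$, the threshold is
$$\min\left\{\frac1{\sqrt2},\ \sqrt{1-\frac1{(K-1)\gamma^2}}\right\}$$
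up to a factor $1+O(K^{-1/4})$, and we give explicit bounds for each $K$. At $\tau=0$ our conditions reduce to that of [3]. The sufficient conditions carry over to the regularizer of [9].

*Notation:* The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|_*$ is their sum. The Euclidean norm is $\|\cdot\|$. We write $\mathbf 1$ for the all-one vector, $e_i$ for the coordinate vectors, and $x_+=\max\{x,0\}$. A stochastic matrix is nonnegative with unit column sums.

## 2 The Smoothed VolMin Criterion and Identifiability

### 2.1 Background

Consider the noiseless model $X=AS$, where $A\in\mathbb R^{M\times K}$ has rank $K\ge2$ and $S\in\mathbb R^{K\times L}$ is stochastic. Let $\Phi_\tau(B)=\log\det(B^TB+\tau I)$. For $\lambda>0$, $\epsilon>0$ and $0<p\le2$, RVolMin [5] minimizes
$$\sum_{\ell=1}^L\frac12\left(\|x[\ell]-Bc[\ell]\|^2+\epsilon\right)^{p/2}+\frac\lambda2\Phi_\tau(B)\tag{1}$$
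over $B\in\mathbb R^{M\times K}$ and stochastic $C=[c[1],\dots,c[L]]$. The underlying identification criterion is
$$\min_{B,C}\ \Phi_\tau(B)\quad\text{s.t.}\quad X=BC,\quad C\ge0,\quad\mathbf 1^TC=\mathbf 1^T.\tag{2}$$

**Definition 1.** *Identifiability holds* if the solutions of (2) are exactly the pairs $(A\Pi,\Pi^TS)$ with $\Pi$ a permutation matrix.

**Remark 1.** Problem (2) determines what (1) can achieve on clean data. Let $\tau>0$, and let $\Phi^\star$ be the optimal value of (2). Comparison with a solution of (2) shows that every minimizer of (1) has $\Phi_\tau(B)\le\Phi^\star$. It also shows that the fitting term exceeds its least possible value by at most $\frac\lambda2(\Phi^\star-K\log\tau)$. Since $\Phi_\tau$ is coercive, the minimizers of (1) approach the solution set of (2) as $\lambda\downarrow0$. If $\Phi^\star<\Phi_\tau(A)$, they stay a fixed distance from the truth for every choice of $\lambda$, $p$ and $\epsilon$.

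### 2.2 Identifiability without Smoothing

Let $\mathcal R(r)=\{x\ge0\mid\mathbf 1^Tx=1,\ \|x\|\le r\}$. The *purity level* of $S$ [3] is
$$\gamma=\sup\{r\le1\mid\mathcal R(r)\subseteq\operatorname{conv}(S)\}.$$
The value $\gamma=1$ is the *pure-pixel case*, in which every $e_i$ is a column of $S$. As in [4], we also use
$$q=\sqrt{K-\gamma^{-2}}.$$

**Theorem 1** ([3]; see also [2], [5]). *Let $K\ge3$ and $\tau=0$. Identifiability holds if $\gamma>1/\sqrt{K-1}$, that is, if $q>1$.*

For $\tau>0$, even pure pixels are not enough. Take $\tau=0.1$, $S=I$ and
$$A=\begin{bmatrix}1&2\\0.05&0\end{bmatrix},\qquad B=\begin{bmatrix}0&2\\0.1&0\end{bmatrix}.$$
The segment $\operatorname{conv}(B)$ contains $\operatorname{conv}(A)$ and is twice as long. Yet $\det(B^TB+\tau I)=0.451$, while $\det(A^TA+\tau I)=0.52025$.

## 3 Identifiability Thresholds

The exact volume weighs all directions equally. The function $\Phi_\tau$ weighs them through $H=A^TA(A^TA+\tau I)^{-1}$, since
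$$\frac{d}{dt}\Phi_\tau\big(A(I+tE)^{-1}\big)\Big|_{t=0}=-2\operatorname{Tr}(HE).\tag{3}$$
The eigenvalues of $H$ are $h_k=\sigma_k(A)^2/(\sigma_k(A)^2+\tau)$. We define the *distortion*
$$\beta=\frac{h_1-h_K}{h_1+h_K},$$
the ratio familiar from the Kantorovich and Wielandt inequalities. It vanishes at $\tau=0$. For $\tau>0$,
$$\beta<\frac{\tau}{2\sigma_K(A)^2+\tau},\tag{4}$$
and this bound is approached as $\sigma_1(A)\to\infty$.

### 3.1 The Pure-Pixel Case

**Theorem 2.** *Let $K\ge2$ and $\tau>0$.*

*a) If $\gamma=1$ and $\beta\le1/\sqrt2$, identifiability holds.*

*b) For any list of singular values giving $\beta>1/\sqrt2$, there is an $A$ with those singular values such that $(A,S)$ is not a local minimizer of (2) for any $S$.*

The proof is in Appendix B. By (4), pure pixels guarantee identifiability for all $A$ with $\sigma_K(A)\ge\sigma$ if and only if $\tau\le(2+2\sqrt2)\sigma^2$.

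### 3.2 The No-Pure-Pixel Case

**Theorem 3.** *Let $K\ge3$, $q>1$ and $\beta\le1/\sqrt2$, and put $g=\beta(\sqrt K+1)$. Identifiability holds under any one of the following conditions:*

*i) $q>1+g$;*

*ii) $q>\sqrt{1+K\beta^2}+8\beta$;*

*iii) $g\le1/4$ and $\sqrt{q^2-1}\ge g+2g^2$.*

**Theorem 4.** *Let $K\ge3$ and $\tau>0$, and prescribe $\sigma_1(A)>\sigma_K(A)>0$, with resulting distortion $\beta$. Suppose that $1/\sqrt{K-1}<r\le1$ and*
$$\sqrt{K-r^{-2}}<\sqrt{1+(K-2)\beta^2}.$$
*Then there are such an $A$ and an $S$ with $\gamma\ge r$ for which $(A,S)$ is not a local minimizer of (2).*

The proofs are in Appendices C and D. In words, for $\beta\le1/\sqrt2$, smoothing replaces the requirement $q>1$ by $q>\sqrt{1+K\beta^2}+O(\beta)$. The bounds in condition ii) and Theorem 4 differ by at most $9\beta$ for every $K$. The counterexamples move a single facet infinitesimally, whereas Theorem 3 excludes all enclosing simplices. Thus distant competitors have almost no effect on the worst-case threshold.

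Let $\beta^\star(K,r)$ be the supremum of the numbers $b$ such that identifiability holds whenever $\beta\le b$ and $\gamma\ge r$.

**Corollary 1.** *Uniformly over $1/\sqrt{K-1}<r\le1$,*
$$\beta^\star(K,r)=\big(1+O(K^{-1/4})\big)\min\left\{\frac1{\sqrt2},\ \sqrt{1-\frac1{(K-1)r^2}}\right\}.$$
*Moreover, $\beta^\star=1/\sqrt2$ exactly if $r=1$ or $\sqrt{K-r^{-2}}>1+(\sqrt K+1)/\sqrt2$.*

The proof is in Appendix E. The last inequality holds as soon as $r$ exceeds $(1+O(K^{-1/2}))\sqrt{2/K}$. For large $K$, data whose purity is about $\sqrt2$ times the level in Theorem 1 therefore tolerate exactly as much smoothing as pure pixels do.

**Remark 2.** By (4), identifiability holds whenever $\gamma\ge r$ and
$$\tau\le\frac{2\beta^\star}{1-\beta^\star}\,\sigma_K(A)^2.$$
By Theorems 2 and 4, this rule can be improved by at most a factor $1+O(K^{-1/4})$, and not at all when $\beta^\star=1/\sqrt2$. For illustration, the ill-conditioned simulation in [5] has $K=5$, $\sigma_1(A)=1$, $\sigma_K(A)=10^{-3}$ and $\tau=10^{-8}$. Condition iii) then asks only for $\gamma\ge0.50002$, against $\gamma>0.5$ in Theorem 1. With the same singular values, Theorem 2b) already applies at $\tau=5\times10^{-6}$.

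**Remark 3.** Imposing $B\ge0$ does not remove the failures. Both counterexamples can be taken with $A\ge0$, and both have a strictly negative derivative in (3). They persist for nearby entrywise positive $A$, where the constraint is inactive.

### 3.3 The Sum-of-Squared-Distances Regularizer

Let the columns of $N\in\mathbb R^{K\times(K-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Let $\kappa$ be the condition number of $AN$, which equals one for a regular simplex.

**Proposition 1.** *Replace the objective of (2) by $\sum_{i<j}\|b_i-b_j\|^2$, and set $\beta=(\kappa^2-1)/(\kappa^2+1)$. Then Theorem 2a) and Theorem 3 remain true.*

The proof is in Appendix F. This regularizer is usually regarded as a rough proxy for the volume. Nevertheless, it identifies every simplex with $\kappa\le1+\sqrt2$ exactly, and for large $K$ it does so from heavily mixed data.

## 4 Conclusion

We determined how much smoothing the VolMin criterion tolerates. The threshold is exact for pure pixels and for purity above roughly $\sqrt{2/K}$, and asymptotically exact below that level. The results concern global minimizers for noiseless data, and sharpness is meant in the worst case over $A$ and $S$. A particular instance may tolerate a larger $\tau$.

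## Appendix

### A. Reduction to a Singular Value Inequality

We use four known facts. The first is the dual cone formula in [4, Sec. 2.1]; see also [5, App. A]. The others are classical [11].

**Property 1.** If $\gamma>1/\sqrt K$ and $w^Tx\ge0$ on $\mathcal R(\gamma)$, then $w=v+u$ with $v\ge0$ and $\mathbf 1^Tu\ge q\|u\|$.

**Property 2** (Gel'fand–Naimark). For nonsingular $Y$ and $W$, the vector $(\log\sigma_k(YW^{-1}))_k$ majorizes $(\log\sigma_k(Y)-\log\sigma_k(W))_k$.

**Property 3** (Mirsky). $\sum_k|\sigma_k(Y)-\sigma_k(Z)|\le\|Y-Z\|_*$.

**Property 4** (Schur, Cauchy). The eigenvalues of a symmetric matrix majorize its diagonal. If $Y'$ results from deleting $m$ rows, or $m$ columns, of $Y$, then $\sigma_k(Y')\ge\sigma_{k+m}(Y)$.

Assume $\gamma>1/\sqrt K$, so that $S$ has rank $K$. Every feasible point of (2) then has the form $B=AW^{-1}$, $C=WS$, where $\mathbf 1^TW=\mathbf 1^T$ and $WS\ge0$. We call such a nonsingular $W$ *feasible*. Put $h=h_K/h_1=(1-\beta)/(1+\beta)$, and define
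$$\psi_\beta(\sigma)=\begin{cases}\frac{1+\beta}2\log\big(1+h(\sigma^{-2}-1)\big),&0<\sigma<1,\\[2pt]-(1+\beta)\log\sigma,&\sigma\ge1,\end{cases}\qquad\Psi_\beta(W)=\sum_k\psi_\beta(\sigma_k(W)).$$

**Lemma 1.** *Identifiability holds if $\Psi_\beta(W)>0$ for every feasible $W$ that is not a permutation matrix.*

*Proof:* Apply Property 2 with $Y=(A^TA)^{1/2}$ and the convex function $t\mapsto\log(e^{2t}+\tau)$. With $x_k=\sigma_k(W)^{-2}-1$, this gives
$$\Phi_\tau(B)-\Phi_\tau(A)\ge\sum_k\log(1+h_kx_k)\ge h_1\sum_k\log\Big(1+\frac{h_k}{h_1}x_k\Big)\ge\frac{2h_1}{1+\beta}\Psi_\beta(W).$$
The second inequality uses concavity and $h_1\le1$. The third uses $h\le h_k/h_1\le1$. $\square$

Note that $\Psi_0(W)=-\log|\det W|$. Also, $\psi_\beta(\sigma)$ is concave in $\beta$: it is affine for $\sigma\ge1$, and for $\sigma<1$ it is the perspective of a concave function, evaluated at $(1-\beta,1+\beta)$. Writing $\beta_0=1/\sqrt2$, we obtain
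$$\Psi_\beta\ge(1-\alpha)\Psi_0+\alpha\Psi_{\beta_0},\qquad\alpha=\beta/\beta_0\in[0,1].\tag{5}$$

### B. Proof of Theorem 2

Put
$$c=\frac{\sqrt2-1}2,\qquad h_0=\frac c{1+c}=3-2\sqrt2,\qquad b(\sigma)=h_0-\sigma+(1-h_0)\sqrt{1+\sigma^2}.$$
Here $h_0$ is the value of $h$ at $\beta_0$. The central lemma bounds the expansion of a stochastic matrix by its contraction.

**Lemma 2.** *Let $V\in\mathbb R^{K\times K}$ be nonnegative, with column sums $z_j\le1$ and singular values $\sigma_k$. Then*
$$\sum_{\sigma_k>1}(\sigma_k^2-1)+2h_0\sum_j(1-z_j)\le\sum_{\sigma_k<1}(1-\sigma_k)\,b(\sigma_k).$$

*Proof:* Let $P$ be the orthogonal projector onto the eigenspaces of $VV^T$ with eigenvalues above one, and let $\theta_i=P_{ii}$. With $v_j$ the columns of $V$,
$$\sum_{\sigma_k>1}(\sigma_k^2-1)=\sum_jv_j^TPv_j-\sum_i\theta_i.\tag{6}$$

Step 1): We bound the off-diagonal entries of $P$. On $(0,1)$ define
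$$\rho(\theta)=\sqrt{\theta(1-\theta)},\qquad\omega(\theta)=\max\{1,|\rho'(\theta)|\},\qquad f(\theta)=\theta-\rho(\theta)+c.$$
The convex function $f$ and its derivative vanish at $\theta_0=(2-\sqrt2)/4$, so $f\ge0$. The weight $\omega$ is symmetric about $1/2$. It equals $1-f'$ on $(0,\theta_0)$ and equals $1$ on $[\theta_0,1-\theta_0]$. We claim that for $i\ne k$ with $\theta_i\le\theta_k$,
$$\int_{\theta_i}^{\theta_k}\omega\,d\theta\le\theta_i+\theta_k-2P_{ik}+2c.\tag{7}$$

Let $a=|P_{ik}|$ and $d=\theta_i-a+c$. Since $P$ is a projector, $a\le\min\{\rho(\theta_i),\rho(\theta_k)\}$ and $a^2\le\theta_i\theta_k$. Hence $d\ge f(\theta_i)\ge0$. If $\theta_k>1-\theta_0$, then $\theta_k>4/5$, so $a\le\rho(\theta_k)\le\theta_k/2$ and
$$d\ge\frac{a^2}{\theta_k}-a+c\ge\frac{\rho(\theta_k)^2}{\theta_k}-\rho(\theta_k)+c=f(1-\theta_k).$$
Thus each of the intervals $(0,\theta_0)$ and $(1-\theta_0,1)$ contributes at most $d$ to $\int_{\theta_i}^{\theta_k}(\omega-1)$. The left side of (7) is therefore at most $\theta_k-\theta_i+2d$, which proves the claim.

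Step 2): We bound the contribution of one column $v$, with sum $z$. Let $I(\theta)=\{i\mid\theta_i>\theta\}$ and $w(\theta)=\sum_{i\notin I(\theta)}v_i$. By (7),
$$\begin{aligned}v^TPv&=z\sum_i\theta_iv_i-\sum_{i<k}v_iv_k(\theta_i+\theta_k-2P_{ik})\\&\le\int_0^1\big[z(z-w)-\omega w(z-w)\big]d\theta+c(z^2-\|v\|^2).\end{aligned}$$
For $x\ge0$, put $\varphi_\theta(x)=(1-x)(1-\omega(\theta)x)_+$. This function is nonnegative, nonincreasing and convex, with $\varphi_\theta(0)=1$. The integrand $(z-w)(z-\omega w)$ is at most $\varphi_\theta(w)$. Where $\omega=1$, it is at most $\varphi_\theta(w)-(1-z)^2$. That set has length $1/\sqrt2>c$, so
$$v^TPv\le\int_0^1\varphi_\theta(w(\theta))\,d\theta+c(1-\|v\|^2)-2c(1-z).\tag{8}$$

Step 3): We sum over the columns. Fix $\theta$, and let $V'$ be $V$ with the $m=|I(\theta)|$ rows in $I(\theta)$ deleted. Its columns satisfy $\|v_j'\|\le w_j(\theta)$. The function $x\mapsto\varphi_\theta(\sqrt x)$ is convex, so Property 4 gives
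$$\sum_j\varphi_\theta(w_j)\le\sum_j\varphi_\theta(\|v'_j\|)\le m+\sum_{k=1}^{K-m}\varphi_\theta(\sigma_k(V'))\le m+\sum_{k=1}^K\varphi_\theta(\sigma_k).$$
Since $\int_0^1|I(\theta)|\,d\theta=\sum_i\theta_i$, equations (6) and (8) yield
$$\sum_{\sigma_k>1}(\sigma_k^2-1)+2c\sum_j(1-z_j)\le c\sum_k(1-\sigma_k^2)+\sum_{\sigma_k<1}\int_0^1\varphi_\theta(\sigma_k)\,d\theta.\tag{9}$$

Step 4): For $\sigma<1$, the set where $\omega\sigma<1$ is an interval $(t,1-t)$ with $0\le t\le\theta_0$. On it, $\int\omega=1-2t+2f(t)=\sqrt2-2\rho(t)$. Because $(1-2t)^2+4\rho(t)^2=1$, the Cauchy–Schwarz inequality gives
$$\int_0^1(1-\omega\sigma)_+\,d\theta=1-2t+2\sigma\rho(t)-\sqrt2\sigma\le\sqrt{1+\sigma^2}-\sqrt2\sigma.$$
Insert this in (9), move the terms with $\sigma_k>1$ to the left, and divide by $1+c=\sqrt2-c$. $\square$

Next we allow negative entries. Let $W$ be nonsingular with $\mathbf 1^TW=\mathbf 1^T$, and consider any decomposition
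$$W=V+U,\qquad V\ge0,\qquad y=U^T\mathbf 1,\qquad\nu=\sum_i\|u_i\|,\tag{10}$$
where $u_i^T$ are the rows of $U$. The column sums of $V$ are $1-y_j$, and $\|U\|_*\le\nu$.

**Lemma 3.** *For $0\le\beta\le\beta_0$,*
$$\Psi_\beta(W)\ge\mathbf 1^Ty-\beta\|y\|_1-(1+\beta)\nu,$$
*and the inequality is strict if $\sigma_K(W)<1$.*

*Proof:* By (5), it suffices to treat the two endpoints. For $\beta=0$, use $-\log\sigma\ge1-\sigma$, which is strict for $\sigma<1$, together with $\|W\|_*\le\|V\|_*+\nu\le K-\mathbf 1^Ty+\nu$.

For $\beta=\beta_0$, define $\zeta(\sigma)=\frac12(1-\sigma)b(\sigma)$ on $[0,1]$ and $\zeta(\sigma)=-\log\sigma$ for $\sigma>1$. On $[0,1]$ we have $0<b\le1$ and $-1\le b'\le0$. Hence $\zeta$ is $1$-Lipschitz, and $\zeta(\sigma)+\log\sigma$ is nondecreasing.

We first show that $\psi_{\beta_0}>(1+\beta_0)\zeta$ on $(0,1)$. Put $t=1-\sigma$ and $D=h_0+(2-h_0)(1-t)^2$. The inequalities $\log(1+x)\ge2x/(2+x)$ and $\sqrt{1+\sigma^2}\le(3+\sigma^2)/(2\sqrt2)$ give
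$$\log\big(1+h_0(\sigma^{-2}-1)\big)\ge\frac{2h_0t(2-t)}D,\qquad b(\sigma)\le\bar b:=2h_0+\frac{1-h_0}2t+\frac{1+h_0}4t^2.$$
Expanding and rounding each coefficient down, we find
$$2h_0(2-t)-\bar bD\ge t\,(0.08+0.30t+0.31t^2-0.54t^3)>0,$$
as required. For $\sigma\ge1$ the two functions coincide.

Write $Z(Y)=\sum_k\zeta(\sigma_k(Y))$. Factor $V=V'\Lambda$ with $\Lambda=\operatorname{Diag}(\max\{1,1-y_j\})$. Lemma 2 applied to $V'$, with $\log\sigma\le(\sigma^2-1)/2$, gives $Z(V')\ge h_0\sum_j(y_j)_+$. Since $\sigma_k(V)\ge\sigma_k(V')$ and $\zeta+\log$ is nondecreasing, we have $Z(V)\ge Z(V')-\log\det\Lambda$. (For singular $V'$ this follows by continuity.) By Property 3,
$$Z(W)\ge Z(V)-\nu\ge h_0\sum_j(y_j)_+-\sum_j(-y_j)_+-\nu.$$
Multiply by $1+\beta_0$ and use $(1+\beta_0)h_0=1-\beta_0$. $\square$

We now prove part a). If $\gamma=1$, every feasible $W$ is stochastic. Unless it is a permutation matrix, it has a column of norm below one, so $\sigma_K(W)<1$. Lemma 3 with $U=0$ gives $\Psi_\beta(W)>0$, and Lemma 1 applies.

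For part b), choose the right singular vectors of $A$ so that $H$ is block diagonal with leading block
$$\frac{h_1+h_K}2\left(I+\frac\beta{\sqrt2}\begin{bmatrix}-1&1\\1&1\end{bmatrix}\right),$$
whose eigenvalues are $h_1$ and $h_K$. Let $E=(e_2-e_1)e_1^T$. For $0\le t<1$, the matrix $I+tE$ is stochastic and nonsingular, so it is feasible for every $S$. The derivative (3) equals $2(H_{11}-H_{12})=(h_1+h_K)(1-\sqrt2\beta)<0$. $\square$

### C. Proof of Theorem 3

Let $W$ be feasible and not a permutation matrix. By Lemma 1, we must show $\Psi_\beta(W)>0$. Property 1 gives a decomposition (10) with $\mathbf 1^Tu_i\ge q\|u_i\|$ for each $i$. Consequently,
$$\mathbf 1^Ty\ge q\nu,\qquad\|y\|_1\le\sqrt K\,\nu.\tag{11}$$
If $\nu=0$, the proof of Theorem 2a) applies, so assume $\nu>0$.

**Condition i).** Lemma 3 and (11) give $\Psi_\beta(W)\ge(q-1-g)\nu>0$. This also settles $\beta=0$, so assume $\beta>0$ from now on.

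**Condition ii).** For $\beta>1/4$, condition ii) implies condition i). For smaller $\beta$ we need a finer bound on the determinant.

**Lemma 4.** *For $0<\beta\le1/4$ and any decomposition (10),*
$$-\log|\det W|\ge\mathbf 1^Ty+\beta\|y\|_1-\nu\sqrt{(1+5\beta)^2+K\beta^2}.$$

*Proof:* Choose an orthogonal $Q$ such that $Q^TW$ is symmetric positive definite. Hadamard's inequality gives $|\det W|\le\prod_jx_j$, where $x_j=(Q^TW)_{jj}>0$. Put $\Gamma(t)=\sqrt{(1+5\beta)^2t^2+\beta^2}$. We show that
$$-\log x_j-y_j-\beta|y_j|+\sum_i|U_{ij}|\,\Gamma(Q_{ij})\ge0.\tag{12}$$
The lemma follows by summing over $j$ and applying the Cauchy–Schwarz inequality in each row, since $\sum_j\Gamma(Q_{ij})^2=(1+5\beta)^2+K\beta^2$.

Fix $j$, and write $x=x_j$, $\eta=y_j\le1$ and $a=\max_i|Q_{ij}|$. Let $\bar\eta$ be the point of $[-2\beta/(1-2\beta),\,2\beta]$ nearest to $\eta$, and let $\mu=1/(1-\bar\eta)\le1+4\beta$. We have
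$$-\log x\ge1+\log\mu-\mu x,\qquad x\le(1-\eta)a+\sum_i|U_{ij}||Q_{ij}|,\qquad\sum_i|U_{ij}|\ge|\eta|.$$
Among the numbers $|Q_{1j}|,\dots,|Q_{Kj}|$, let $t$ minimize the nonnegative quantity $\Gamma(t)-\mu t$. The left side of (12) is then at least
$$R=T+\mu(1-\eta)(1-a)+|\eta|\big(\Gamma(t)-\mu t-\beta\big),\qquad T=\log\mu+(1-\mu)(1-\eta).$$
Here $T$ is the value at $\eta$ of the tangent at $\bar\eta$ to the function $F(\eta)=-\log(1-\eta)-\eta$. This function satisfies
$$F(\eta)\ge\frac{\eta^2}2+\frac{\eta^3}3\quad(\eta\ge0),\qquad F(\eta)\ge\frac{\eta^2}{2(1-\eta)}\quad(\eta\le0).$$

Suppose first that $\eta\ne\bar\eta$. At both endpoints of the interval, $F(\bar\eta)\ge\beta|\bar\eta|$ and $|F'(\bar\eta)|\ge\beta$. Hence $T\ge\beta|\eta|$, and $R\ge0$.

Now suppose that $\eta=\bar\eta$, so that $R=F(\eta)+1-a+|\eta|(\Gamma(t)-\mu t-\beta)$. If $t=a$, then $\Gamma(t)-\mu t\ge\beta t$ gives $R\ge(1-t)(1-\beta|\eta|)\ge0$. Otherwise $t^2+a^2\le1$, so $1-a\ge t^2/2$. Two cases remain.

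- If $\eta\le0$, then $F(\eta)\ge\mu^2\eta^2/2$ and $\Gamma\ge\beta$. Thus $R\ge(\mu|\eta|-t)^2/2$.
- If $\eta>0$, then $\Gamma(t)\ge\eta\mu t+\beta\sqrt{1-\eta^2}\ge(\mu-1)t+\beta-\beta\eta^2$. Thus $R\ge(\eta-t)^2/2+(1/3-\beta)\eta^3\ge0$. $\square$

Put $q_1=\sqrt{1+K\beta^2}$. The square root in Lemma 4 is at most $q_1+5\beta$. Insert Lemma 4, and Lemma 3 at $\beta_0$, into (5). Using $\alpha\beta_0=\beta$, (11) and $\beta\sqrt K\le q_1$, we obtain
$$\begin{aligned}\Psi_\beta(W)&\ge\mathbf 1^Ty-\alpha\beta\|y\|_1-(1-\alpha)(q_1+5\beta)\nu-(\alpha+\beta)\nu\\&\ge\big(q-q_1-(6+\sqrt2)\beta\big)\nu>0.\end{aligned}$$

**Condition iii).** The inequalities $\mathbf 1^Tu_i\ge q\|u_i\|$ survive a decrease of $q$. We may therefore assume that $\bar q:=\sqrt{q^2-1}$ equals $g+2g^2\le3/8$. Suppose, for a contradiction, that $\Psi_\beta(W)\le0$.

Step 1): We bound the singular values of $W$. Let $\chi(t)=\max_{0\le x\le t}(\beta x-x^2/2)$. This function is concave and nondecreasing, with $\chi(0)=0$ and $\chi\le\beta^2/2$. Since $\beta\le1/3$, we have $(1-\beta)(2-h)\ge1$. Hence for $\sigma=1-t\in(0,1)$,
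$$-\psi_\beta'(\sigma)=\frac{1-\beta}{\sigma(h+(1-h)\sigma^2)}\ge(1-\beta)\big(1+(2-h)t\big)\ge1-\beta+t.$$
For $\sigma=1+t>1$, we have $-\psi_\beta'(\sigma)\le1+(\beta-t)_+$. Integration gives
$$\psi_\beta(1-t)\ge t-\beta t+t^2/2\quad(0\le t<1),\qquad\psi_\beta(\sigma)\ge1-\sigma-\chi(|1-\sigma|)\quad(\sigma>0).$$

Let $w_i^T$ be the rows of $W$, let $\sigma_k=\sigma_k(W)$, and put $\delta_i=\mathbf 1^Tw_i-\|w_i\|$. Then $\delta_i\ge0$ because $q\ge1$, and $\sum_k(1-\sigma_k)\ge\sum_i\delta_i$. The second bound above yields
$$\sum_i\delta_i\le\sum_k\chi(|1-\sigma_k|)\le K\beta^2/2<g^2/2.\tag{13}$$
If $\sigma_K=1-t<1$, using the first bound for that singular value gives $(t-\beta)^2\le K\beta^2$. Hence $\|w_i\|\ge\sigma_K\ge1-g$ for all $i$.

Step 2): We show that each row is close to a coordinate axis. Let $w=v+u$ be a row, with largest entry $a$. Then
$$\|w\|^2\le a\,\mathbf 1^Tv+\|w\|\,\mathbf 1^Tu/q.$$
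If $a\le\|w\|/q$, it follows that $\mathbf 1^Tw\ge q\|w\|$, and so
$$\delta\ge(q-1)(1-g)=\frac{g^2(1+2g)^2(1-g)}{1+q}>\frac{g^2}2.$$
Here we used $(1+2g)(1-g)\ge1$ and $1+q\le2+\bar q<2(1+2g)$. This contradicts (13), so $a>\|w\|/q$.

Let $w'=v'+u'$ be obtained by zeroing the coordinate where $w$ is largest, and let $\varepsilon=\|w'\|$. The Cauchy–Schwarz inequality gives $\mathbf 1^Tu'\ge\bar q\|u'\|$. The same inequality holds for $v'\ge0$, since $\bar q\le1$. Therefore
$$\delta=\mathbf 1^Tw'-(\|w\|-a)\ge\bar q\varepsilon-\frac{\varepsilon^2}{\|w\|+a}.$$
From $a>\|w\|/q$ we get $\varepsilon/(\|w\|+a)\le\bar q/(1+q)\le\bar q/2$. Thus $\delta\ge\bar q\varepsilon/2$, and (13) forces $\varepsilon<g$. Then $\|w\|+a\ge2-3g$, and $\varepsilon/(2-3g)\le\varepsilon/2+1.2g^2$. We conclude that
$$\delta_i\ge(g+0.8g^2)\varepsilon_i-\varepsilon_i^2/2\qquad\text{for every }i.\tag{14}$$

Step 3): If two rows $i\ne k$ had their largest entries in the same column, the vector $a_kw_i-a_iw_k$ would show that $\sigma_K\le\sqrt2g<1-g$. We may therefore permute the rows so that these entries lie on the diagonal. The column sums of $W$ equal one, so
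$$W-I=\sum_i\big(e_iw_i'^T-\operatorname{Diag}(w_i')\big),\qquad\|W-I\|_*\le(\sqrt K+1)\sum_i\varepsilon_i.$$
Now (13), Jensen's inequality, Property 3 and the subadditivity of $\chi$ give
$$\sum_i\delta_i\le K\chi\Big(\frac{\|W-I\|_*}K\Big)\le\sum_iK\chi\Big(\frac{(\sqrt K+1)\varepsilon_i}K\Big)\le\sum_i\Big(g\varepsilon_i-\frac{\varepsilon_i^2}2\Big).$$
The last step uses $\varepsilon_i<g$. Comparison with (14) shows that every $\varepsilon_i$ is zero. Hence $W$ is a permutation matrix, a contradiction. $\square$

### D. Proof of Theorem 4

Put $n=K-1$. Choose signs $d_1,\dots,d_n$, not all equal, whose mean $\mu$ satisfies $|\mu+\beta|\le2/n$. Then
$$1-\mu^2\ge4(n-1)/n^2\ge(n-1)(\mu+\beta)^2.$$
Set $d_K=1$. Let $A$ have orthogonal columns, the $j$th of length $\sigma_1(A)$ if $d_j=1$ and $\sigma_K(A)$ otherwise. Then $H$ is diagonal, with $H_{jj}$ proportional to $1+\beta d_j$.

Let $\bar x$ be the vector $(H_{11},\dots,H_{nn},0)^T$ normalized to have sum one. Direct calculation gives
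$$K-\|\bar x\|^{-2}=1+\frac{n\beta^2(1-\mu^2)}{(\mu+\beta)^2+1-\mu^2}\ge1+(K-2)\beta^2,$$
so $\|\bar x\|>r$. Choose $r'\in(r,\|\bar x\|)$ and put $w=\mathbf 1-e_K-\bar x/(r'\|\bar x\|)$. Then $w_K=0$ and $w^T\bar x<0$. On the other hand, $w^Tx\ge1-r/r'>0$ for all $x\in\mathcal R(r)$ with $x_K=0$. By compactness, there is $t_0>0$ such that $x_K+t_0w^Tx\ge0$ on $\mathcal R(r)$.

Let the columns of $S$ be the vertices of the polytope
$$\{x\ge0\mid\mathbf 1^Tx=1,\ x_K+t_0w^Tx\ge0\},$$
so that $\gamma\ge r$. With $E=e_Kw^T-\operatorname{Diag}(w)$, the matrix $I+tE$ is feasible for all small $t>0$. The derivative (3) equals $2\sum_jH_{jj}w_j$, which is negative because $w^T\bar x<0$. $\square$

### E. Proof of Corollary 1

Here let $q=\sqrt{K-r^{-2}}$ and $\bar q=\sqrt{q^2-1}$. The square root in the corollary equals $\bar q/\sqrt{K-1}$. Theorems 2b) and 4 give
$$\beta^\star\le\min\{1/\sqrt2,\ \bar q/\sqrt{K-2}\}.$$

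For the lower bound, we may take $K$ large. If $\bar q\le K^{-1/4}$, condition iii) holds whenever $\beta\le\bar q(1-2\bar q)/(\sqrt K+1)$. If $\bar q>K^{-1/4}$, then $q/\bar q\le1+K^{1/4}$. In that case condition ii) holds whenever
$$K\beta^2<\bar q^2\Big(1-\frac{16q}{\bar q\sqrt K}\Big),$$
since this implies $q>8\beta$ and $(q-8\beta)^2\ge q^2-16q\bar q/\sqrt K>1+K\beta^2$. In both cases, Theorem 3 covers every $\beta\le1/\sqrt2$ up to $(1-O(K^{-1/4}))\,\bar q/\sqrt{K-1}$. The exact statement follows from Theorem 2 and condition i). $\square$

### F. Proof of Proposition 1

A feasible $W$ maps $\mathbf 1^\perp$ onto itself. Thus $WN=N\bar W$ for some $\bar W$, and $\mathbf 1^TW=\mathbf 1^T$ gives $\det\bar W=\det W$. The objective equals
$$K\|BN\|_F^2=K\|AN\bar W^{-1}\|_F^2.$$
Let $a_k=\sigma_k(AN)$, so that $h=\kappa^{-2}\le a_k^2/a_1^2\le1$. Property 2 and $x\ge\log(1+x)$ give
$$\|BN\|_F^2-\|AN\|_F^2\ge\sum_ka_k^2\big(\sigma_k(\bar W)^{-2}-1\big)\ge\frac{2a_1^2}{1+\beta}\Psi_\beta(\bar W).$$
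By Property 4, $\sigma_k(\bar W)\ge\sigma_{k+1}(W)$. The function $\psi_\beta(\sigma)+(1+\beta)\log\sigma$ is nonpositive and nondecreasing, and the two determinants agree. Hence $\Psi_\beta(\bar W)\ge\Psi_\beta(W)$. Appendices B and C show that $\Psi_\beta(W)>0$ unless $W$ is a permutation matrix. $\square$
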